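\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\title{Unbiased naive estimator of mean squared error for EBLUP with estimated sampling variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Fay--Herriot model with known sampling variances, an adjusted likelihood makes the naive estimator of the mean squared error (MSE) of the empirical best linear unbiased predictor (EBLUP) second-order unbiased. If a sampling variance is estimated on a fixed number $k$ of degrees of freedom, the naive estimator acquires a bias of order one. We determine when this bias can be removed by adjusting the likelihood of the variance estimate. With the linking model known, there are three cases. For $k\le4$ no adjustment succeeds. For $4<k<6$ exact unbiasedness is possible, but the estimated shrinkage factor must jump over an interval around $1/2$. For $k\ge6$ a continuous adjustment exists. For every $k>4$, one exactly unbiased adjustment has uniformly smallest MSE. Using it, we construct a strictly positive, second-order unbiased naive MSE estimator when all parameters are unknown and each area has a bounded number, at least five, of degrees of freedom. No model for the sampling variances is assumed.
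\end{abstract}

{\bf Keywords}: Adjusted maximum-likelihood method; Estimated sampling variance; Fay--Herriot model; Mean squared error; Meta-analysis.

\section{Introduction}

The simplest measure of uncertainty for an EBLUP is the naive MSE estimator, which inserts variance estimates into the MSE formula of the best linear unbiased predictor (BLUP). In the model of Fay and Herriot (1979) with $m$ areas, its bias is usually of order $m^{-1}$, and this bias is usually removed by adding a correction term (Prasad and Rao, 1990; Datta and Lahiri, 2000). Hirose (2016) showed that the correction can be placed in the likelihood instead. If the residual likelihood of the model variance $A$ is multiplied by $(A+D_i)^2$, where $D_i$ is the sampling variance of area $i$, then the naive estimator is second-order unbiased: its bias is $o(m^{-1})$. Related adjustments are studied by Hirose and Lahiri (2018) and Hirose and Mano (2020).

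These results take the $D_i$ as known. In applications they are estimated from the small samples that made a model necessary, and are often smoothed and then treated as known (Rao and Rao, 2026). Wang and Fuller (2003) and Rivest and Vandal (2003) derived MSE corrections for estimated $D_i$, but their approximations require the degrees of freedom to grow. Another approach puts a distribution on the $D_i$ (You and Chapman, 2006; Maiti et al., 2014), so that the MSE is also averaged over that distribution. In meta-analysis, the optimism of the naive variance of a weighted mean has long been recognized (Meier, 1953), and Walter and Balakrishnan (2022) correct the bias of the weights in the fixed-effects model.

This leads us to ask whether an adjusted likelihood can still make the naive estimator unbiased when each $D_i$ is an unknown constant, estimated on a fixed number of degrees of freedom. An expansion cannot settle the question, because the bias does not tend to zero. Section 2 derives the exact bias. Section 3 gives the answer when the linking model is known, with thresholds at four and six degrees of freedom. Section 4 treats unknown linking parameters. As far as we know, it provides the first second-order unbiased MSE estimator, naive or otherwise, for an EBLUP with unmodelled sampling variances estimated on bounded degrees of freedom. Section 5 contains an example. Conditions and proofs are given in the appendix.

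\section{The uncertainty of EBLUP with estimated sampling variances}

Independently for $i=1,\ldots,m$, let
\begin{align*}
\text{Level 1: }& y_i\mid\theta_i\sim N(\theta_i,D_i),\qquad S_i\sim D_i\chi^2_{k_i};\\
\text{Level 2: }& \theta_i\sim N(x_i'\beta,A),
\end{align*}
with $S_i$ independent of $(y_i,\theta_i)$ and $\beta\in\mathbb R^p$. The usual estimate of $D_i$ is $S_i/k_i$. Expectations are taken over $(y,S,\theta)$ with all parameters fixed.

Write $X=(x_1,\ldots,x_m)'$, $V=\mathrm{diag}(A+D_j)$ and $B_i=D_i/(A+D_i)$. The BLUP is $(1-B_i)y_i+B_ix_i'\tilde\beta$, where $\tilde\beta$ is the generalized least squares estimator. Its MSE is $g_{1i}+g_{2i}$, with
\[
g_{1i}=AB_i,\qquad g_{2i}=B_i^2\,x_i'(X'V^{-1}X)^{-1}x_i .
\]
An EBLUP and its {\it naive MSE estimator} are obtained by inserting the same estimates of $A,D_1,\ldots,D_m$ into these two formulas.

The main difficulty is already present when $A>0$ and $\beta$ are known, in which case $g_{2i}$ is absent. Drop the index $i$ and put $s=S/A$ and $d=D/A$, so that $s\sim d\chi_k^2$. A {\it rule} is a measurable function $t:(0,\infty)\to[0,\infty)$. It defines
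\[
\hat D=A\,t(s),\qquad \gamma=\frac1{1+t},\qquad b=1-\gamma .
\]
The predictor is $\hat\theta=x'\beta+\gamma(s)(y-x'\beta)$ and the naive estimator is $\hat M=Ab(s)$. Since $MSE=A\,E[b^2+d\gamma^2]$,
\begin{equation}\label{bias}
E\hat M-MSE=A\,E[\gamma-(1+d)\gamma^2]=A\,E[\gamma^2(t-d)].
\end{equation}
The usual rule $t=s/k$ has mean $d$, and $\gamma^2$ decreases in $t$. It therefore underestimates the MSE at every $D$. We call a rule {\it exact} if \eqref{bias} vanishes for all $D>0$. This condition is nonlinear, because changing the rule changes both the MSE estimator and its target.

\section{Degrees of freedom required for exact unbiasedness}

\begin{thm}\label{th1}
Let $A>0$ and $\beta$ be known, and let $k>0$ be real.
\begin{description}
\item[(i)] If $k\le4$, every rule has $E\hat M<MSE$ for all sufficiently large $D$.
\item[(ii)] If $k>4$, there is a strictly increasing exact rule $t_k$ with
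\begin{equation}\label{bounds}
s/k\le t_k(s)\le s/(k-4).
\end{equation}
Any exact rule that differs from $t_k$ on a set of positive measure has a strictly larger MSE at every $D$.
\item[(iii)] If $k\ge6$, then $t_k$ is continuous.
\item[(iv)] If $4<k<6$, there is $\eta_k>0$ such that every exact rule satisfies $|b-1/2|\ge\eta_k$ almost everywhere. No exact rule is continuous, and $t_k$ has exactly one jump.
\end{description}
\end{thm}

The proof uses the chi-square identity (cf.\ Efron and Morris, 1976). With $\nu=k-2$, it converts exactness into the differential equation
\begin{equation}\label{ode}
t'=\frac{(1+t)(s-\nu t)}{2s(1-t)} .
\end{equation}
A continuous solution can cross $t=1$ only at $s=\nu$. At this point the planar system $\dot s=2s(1-t)$, $\dot t=(1+t)(s-\nu t)$ has eigenvalues $-\nu\pm\sqrt{\nu(\nu-4)}$. The point is a spiral for $k<6$ and a node for $k\ge6$, which explains the second threshold. The first threshold has a familiar counterpart: five degrees of freedom also appear in the improvement of a sample mean by a second sample (Brown and Cohen, 1974).

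By \eqref{bounds} and Jensen's inequality, the MSE under $t_k$ is at most the value of $g_1$ at sampling variance $kD/(k-4)$. The rule is also an adjusted maximum-likelihood estimator.

\begin{col}\label{c1}
Let $k>4$ and $\xi(t)=\inf\{s:t_k(s)\ge t\}$. Define $\tilde L$ by
\[
D\frac{\partial\log\tilde L(D)}{\partial D}=\frac12\Big\{k-\frac{\xi(D/A)}{D/A}\Big\}.
\]
Then $At_k(S/A)$ maximizes $\tilde L(D)D^{-k/2}e^{-S/(2D)}$. If $k\ge7$, then for all $A,D>0$,
\[
\Big|D\frac{\partial\log\tilde L(D)}{\partial D}-D\frac{\partial\log(A+D)^2}{\partial D}\Big|\le\frac2{k-4}.
\]
\end{col}

Thus Hirose's factor $(A+D)^2$, which was derived for maximization over $A$, is also the large-$k$ limit of the optimal factor for maximization over $D$.

\section{Second-order unbiased naive MSE estimator}

Now let $A$ and $\beta$ be unknown, let all $k_j\ge5$, and fix an area $i$. The construction has three steps.

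{\it Step 1: a pilot estimate from the other areas.} Let $y_{(i)}$ omit $y_i$, let $Q$ be the least squares residual projection for the remaining areas, and put $n=m-1-p$. Define a moment estimator of Prasad--Rao type and an estimate of its variance:
\begin{gather*}
\bar A=\frac1n\Big\{y_{(i)}'Qy_{(i)}-\sum_{j\ne i}Q_{jj}\frac{S_j}{k_j}\Big\},\qquad \tilde A=\max(\bar A,1/m),\\
\tilde v=\frac2{n^2}\sum_{j\ne i}\Big\{\tilde A^2+\frac{2\tilde AS_j}{k_j}+\frac{(k_j+1)S_j^2}{k_j^2(k_j+2)}\Big\}.
\end{gather*}

{\it Step 2: adjusted sampling variances.} Put $\hat D_j=\tilde A\,t_{k_j}(S_j/\tilde A)$ for $j\ne i$, and
\[
\tau=\tilde A+x_i'\Big(\sum_{j\ne i}\frac{x_jx_j'}{\tilde A+\hat D_j}\Big)^{-1}x_i,\qquad \hat D_i=\tau\,t_{k_i}(S_i/\tau).
\]

{\it Step 3: an adjusted model variance.} Let $\gamma$, $b$ and $\nu$ correspond to $t_{k_i}$. With $\varepsilon=m^{-1/4}$, define
\begin{gather*}
r(s)=\frac{b(e^\varepsilon s)^2-b(s)^2}{\varepsilon},\qquad \kappa=\frac{\gamma^2}{b(1+2\gamma)},\\
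W(s)=\int_0^s\kappa(v)r(v)\Big(\frac vs\Big)^{\nu/2}\exp\Big(\int_v^s\kappa\Big)dv,\qquad
\psi=\frac{r+W}{b^2(1+2\gamma)},
\end{gather*}
and set
\begin{equation}\label{Ahat}
\hat A_i=\tilde A+\frac{\tilde v}{\tau}\,\psi(S_i/\tau).
\end{equation}

Let $\hat\theta_i$ and $\hat M_i^N=g_{1i}+g_{2i}$ be the EBLUP and the naive estimator evaluated at $(\hat A_i,\hat D_1,\ldots,\hat D_m)$. The shift in \eqref{Ahat} plays the role of the shift $2\,\mathrm{Var}(\hat A)/(A+D_i)$ that Hirose's adjustment produces when $D_i$ is known.

\begin{thm}\label{th2}
Under the regularity conditions, if all $k_j\ge5$, then for large $m$:
\begin{description}
\item[(i)] $\hat A_i>0$ and $\hat M_i^N>0$ almost surely;
\item[(ii)] $E\hat M_i^N=E(\hat\theta_i-\theta_i)^2+o(m^{-1})$;
\item[(iii)] $E(\hat\theta_i-\theta_i)^2$ converges to the MSE of the optimal rule $t_{k_i}$ with $A$ and $\beta$ known.
\end{description}
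\end{thm}

The exactness condition also equates the naive and sandwich covariance matrices of weighted least squares. This gives the following consequence, which covers random-effects meta-analysis and meta-regression with many small studies.

\begin{col}\label{c2}
Under the conditions of Theorem \ref{th2}, let $\hat V$ and $\hat\beta$ be $V$ and $\tilde\beta$ evaluated at the above estimates. Then $(X'\hat V^{-1}X)^{1/2}(\hat\beta-\beta)$ converges in distribution to $N(0,I_p)$.
\end{col}

The bound of five cannot be lowered, even for first-order unbiasedness. The next result considers the form to which an EBLUP and its naive estimator reduce when $A$ and $\beta$ are estimated consistently and $y_i$ has negligible influence on the variance estimates.

\begin{thm}\label{th3}
Let $k_i\le4$, and fix all parameters except $D_i$. Let $\Gamma_m\in[0,1]$ be a function of $S_i$ and the data of the other areas. Suppose that for every $D_i>0$,
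\[
\hat\theta_i=x_i'\beta+\Gamma_m(y_i-x_i'\beta)+R_m,\qquad \hat M_i=A(1-\Gamma_m)+R_m^*,
\]
where $ER_m^2+E|R_m^*|\to0$. If $\liminf_m\{E\hat M_i-E(\hat\theta_i-\theta_i)^2\}\ge0$ for every $D_i>0$, then $E\Gamma_m\to0$ for every $D_i>0$.
\end{thm}

With four or fewer degrees of freedom, therefore, such a procedure avoids underestimation only by discarding the direct estimate in the limit.

\section{An example with six degrees of freedom}

For $k=6$, the proof of Theorem \ref{th1} gives the upper branch in closed form:
\[
\hat D=S/2-A,\qquad \hat M=A(1-2A/S)\qquad(S\ge4A).
\]
For $S<4A$, the estimate lies between $S/6$ and $S/4$ and is found from \eqref{ode}.

Take $D=A$, with $A$ and $\beta$ known, and let $I=\int_0^\infty e^{-v}(3+v)^{-1}dv\approx0.262084$. The usual rule has $E\gamma=\frac32(9I-2)$ and $E\gamma^2=\frac92(4-15I)$. Its naive estimator has mean $0.462A$, whereas its MSE is $0.542A$, a relative bias of about $-15\%$.

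The rule $t_6$ has no bias. Since $s/10\le b\le1/2$ for $s<4$, its MSE lies between $0.55A$ and $0.64A$, so at this value of $D$ unbiasedness has a cost in efficiency. The comparison reverses for large $D$. There the usual rule has MSE $A\{1+3/(2d)+o(1/d)\}$, while the MSE under $t_6$ is always below $A$.

\section{Conclusion}

The adjusted-likelihood approach to naive MSE estimation extends to sampling variances estimated from a few observations. For integer degrees of freedom, five are necessary and sufficient for unbiasedness, and six for unbiasedness with a continuous rule. These thresholds concern variance estimates on which the area's own direct estimate has no appreciable influence, as in standard practice. We make no claim about rules that also use $y_i$ to estimate $D_i$. Theorem \ref{th2} is asymptotic in $m$, and we have not studied its accuracy by simulation.

\appendix
\section{Conditions}
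\begin{description}
\item[R1] $p$ is fixed, the $x_j$ are uniformly bounded, and the smallest eigenvalue of $X'X/m$ is bounded away from zero for large $m$.
\item[R2] $0<A<\infty$ and $0<\inf_jD_j\le\sup_jD_j<\infty$.
\item[R3] The $k_j$ are integers and $\sup_jk_j<\infty$.
\end{description}
The letters $c$ and $C$ denote generic positive constants.

\section{Proofs}

\subsection{Proof of Theorem \ref{th1} (i)}

We show that a measurable $\gamma$ with values in $[0,1]$ vanishes almost everywhere if $dE\gamma^2\le E\gamma$ along a sequence $d\to\infty$. This suffices by \eqref{bias}, since every rule has $\gamma>0$.

Along the sequence, $(E\gamma)^2\le E\gamma^2$ gives $d^2E\gamma^2\le dE\gamma\le1$. On the other hand,
\[
d^2E\gamma^2=c_k\,d^{2-k/2}\int_0^\infty\gamma^2s^{k/2-1}e^{-s/(2d)}ds,\qquad c_k>0.
\]
For $k<4$ this diverges unless $\gamma=0$ almost everywhere. For $k=4$ we have $c_k=1/4$, so it converges to $\frac14\int s\gamma^2ds$, which must be finite. For any $R>0$, the Cauchy--Schwarz inequality gives
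\[
dE\gamma=\frac1{4d}\int_0^\infty s\gamma e^{-s/(2d)}ds\le\frac{R^2}{8d}+\frac14\Big(\int_R^\infty s\gamma^2ds\Big)^{1/2}.
\]
Hence $dE\gamma\to0$, and $\int s\gamma^2ds=0$. \qed

\subsection{Proof of Theorem \ref{th1} (ii)}

{\it Reduction.} Here $\nu>2$. For bounded measurable $f$, put
\[
(\K f)(s)=\tfrac12s^{-\nu/2}\int_0^sf(v)v^{\nu/2}dv .
\]
Then $\K1=s/k$. The density of $s$ is proportional to $s^{\nu/2}e^{-s/(2d)}$, so Fubini's theorem gives
\begin{equation}\label{id}
d\,Ef(s)=E(\K f)(s).
\end{equation}
By \eqref{bias} and uniqueness of Laplace transforms, a rule is exact if and only if
\begin{equation}\label{int}
\gamma(1-\gamma)=F\quad\text{a.e.},\qquad\text{where }F=\K\gamma^2 .
\end{equation}
In that case $F$ is locally absolutely continuous, $0<F\le1/4$, $F(0+)=0$, and
\begin{equation}\label{Fode}
F'=\frac{\gamma^2}{2}-\frac{\nu F}{2s}\quad\text{a.e.}
\end{equation}
For differentiable $t\ne1$, substituting $F=t/(1+t)^2$ turns \eqref{Fode} into \eqref{ode}. Let $\phi(F)=(1+\sqrt{1-4F})/2$, a decreasing function. By \eqref{int}, $\max(\gamma,1-\gamma)=\phi(F)$ almost everywhere.

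{\it The lower branch.} For small $s_0$, the map $F\mapsto\K\{\phi(F)^2\}$ is a contraction on the continuous functions from $[0,s_0]$ to $[0,1/8]$. Continue its fixed point $F_L$ by \eqref{Fode}, with $\gamma=\phi(F_L)$, as long as $F_L<1/4$. Since $F_L\ge s/(4k)$, it reaches $1/4$ at some $s_L\le k$. The corresponding function $t_L=1/\phi(F_L)-1$ solves \eqref{ode} on $(0,s_L)$, with $t_L<1$ there, $t_L(s_L)=1$, and $t_L\sim s/k$ as $s\to0$.

At a first contact with the line $t=s/\nu$ inside this interval, \eqref{ode} would give $t_L'=0<1/\nu$, which is impossible for a contact from below. Thus $t_L<s/\nu$ on $(0,s_L)$, so $t_L$ is strictly increasing and $s_L\ge\nu$. As $\gamma$ decreases, $F_L=\K\gamma^2\ge\gamma^2s/k$, that is, $t_L\ge s/k$.

{\it The upper branch.} Consider the region
\[
t>1,\qquad s/\nu<t<s/(\nu-2),
\]
in which solutions of \eqref{ode} increase strictly. On its lower edge, $t'=0<1/\nu$. On its upper edge,
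\[
t'=\frac{t+1}{(\nu-2)(t-1)}>\frac1{\nu-2}.
\]
So both edges are crossed transversally outwards as $s$ increases.

Start solutions in the region at $s=2\nu$. The initial values that first exit through the lower edge, and those that first exit through the upper edge, form two disjoint nonempty open subsets of an interval. By connectedness, some solution $t_R$ never exits. Continued backwards, it cannot meet either edge while $t_R>1$. It therefore reaches $t=1$ at some $s_R\in[\nu-2,\nu]$. Put $F_R=t_R/(1+t_R)^2$.

{\it Joining the branches.} The function $F_L$ increases strictly to $1/4$ at $s_L$, the function $F_R$ decreases strictly from $1/4$ at $s_R$, and $s_R\le\nu\le s_L$. They are therefore equal at a unique $s_*\in[s_R,s_L]$. Let $t_k=t_L$ on $(0,s_*]$ and $t_k=t_R$ on $(s_*,\infty)$.

The function $F_*=t_k/(1+t_k)^2$ is continuous, vanishes at $0+$, and satisfies \eqref{Fode} away from $s_*$. Integration gives \eqref{int}, so $t_k$ is exact. Strict monotonicity and \eqref{bounds} follow from the construction.

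{\it Optimality.} Take any exact rule. Write $G=s^{\nu/2}F$, and define $G_L$ and $G_R$ in the same way. Almost everywhere,
\[
G'=\tfrac12s^{\nu/2}\gamma^2\le\tfrac12s^{\nu/2}\phi(F)^2,
\]
with equality for $G_L$. Thus $(G-G_L)'\le0$ wherever $F>F_L$. Since $G-G_L$ vanishes at $0+$, we obtain $F\le F_L$ on $(0,s_L]$.

Next, $(1/G)'=-\frac12s^{-\nu/2}(1-\gamma)^{-2}$, so
\begin{equation}\label{inv}
(1/G)'\le-\tfrac12s^{-\nu/2}\phi(F)^{-2},
\end{equation}
with equality for $G_R$. Thus $(1/G-1/G_R)'\le0$ wherever $F>F_R$. If $F>F_R$ at one point, then $1/G-1/G_R$ stays below a negative constant from that point on. This is impossible, because $1/G>0$ and $1/G_R=O(s^{1-\nu/2})\to0$. Hence $F\le F_R$ on $[s_R,\infty)$, and altogether
\begin{equation}\label{max}
F\le F_*\quad\text{on }(0,\infty).
\end{equation}

For an exact rule, \eqref{bias} and \eqref{id} give
\[
MSE=A(1-E\gamma)=A\{1-(1+1/d)EF\}.
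\]
So $t_k$ minimizes the MSE. Equality at one $d$ forces $F=F_*$, and \eqref{Fode} then shows that the two rules agree almost everywhere. \qed

\subsection{Proof of Theorem \ref{th1} (iii) and (iv)}

Suppose that $\nu\ge4$, and let $\ell(s)=(s-2)/(\nu-2)$, so that $\ell(\nu)=1$. On the line $t=\ell(s)$, for $s\ge2$ and $s\ne\nu$, the right side of \eqref{ode} equals
\[
\frac{s+\nu-4}{(\nu-2)s}\ge\ell'(s).
\]
Since $t_L(2)>\ell(2)$, the comparison theorem for differential inequalities gives $t_L\ge\ell$ on $[2,\nu)$. Therefore $s_L=\nu$.

For $s>\nu$, put $F_\ell=\ell/(1+\ell)^2$. The map $t\mapsto t/(1+t)^2$ decreases for $t>1$, so the last display gives
\[
F_\ell'\ge\frac1{2(1+\ell)^2}-\frac{\nu F_\ell}{2s}.
\]
This is \eqref{inv} for $F_\ell$. The argument following \eqref{inv} yields $F_\ell\le F_R$, and letting $s\downarrow\nu$ shows that $s_R=\nu$. Both branches thus equal $1$ at $s_*=\nu$, which proves (iii). If $\nu=4$, then $\ell$ solves \eqref{ode}, and the roles of $F_\ell$ and $F_R$ can be exchanged. This gives $t_R=s/2-1$, as used in Section 5.

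Now let $2<\nu<4$, and suppose that $s_L=\nu$. On $(0,\nu)$ put $\rho=(\nu-s)/(1-t_L)$. Since $t_L<s/\nu$, we have $0<\rho<\nu$. Equation \eqref{ode} gives
\[
t_L'=\frac{(1+t_L)(\nu-\rho)}{2s},\qquad
\rho'=\frac{\rho t_L'-1}{1-t_L},\qquad \rho t_L'\le\frac{\nu^2}{4s}.
\]
Near $s=\nu$, the derivative $t_L'$ is bounded, so $1-t_L\le C(\nu-s)$. Also $\nu^2/(4s)\to\nu/4<1$. Thus $\rho'\le-c/(\nu-s)$ near $\nu$, which contradicts $\rho>0$.

Consequently $s_L>s_R$ and $\max F_*=F_*(s_*)<1/4$. So $t_k$ jumps at $s_*$, and it is continuous elsewhere. By \eqref{max}, every exact rule satisfies
\[
(b-\tfrac12)^2=\tfrac14-F\ge\tfrac14-F_*(s_*)=:\eta_k^2\quad\text{a.e.}
\]

A continuous exact rule would therefore have either $\gamma>1/2$ everywhere or $\gamma<1/2$ everywhere. In the first case $F\ge s/(4k)$, contradicting $F\le1/4$. In the second case $\gamma\le2\K\gamma^2$. Then $M=\sup_{(0,s]}\gamma>0$ satisfies $M\le2sM^2/k\le sM/k$, which fails for $s<k$. \qed

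\subsection{Proof of Corollary \ref{c1}}

With $t=D/A$, the derivative of the adjusted log-likelihood with respect to $\log D$ is $\{s-\xi(t)\}/(2t)$. The function $\xi$ is continuous and nondecreasing, and $\xi(t_k(s))=s$. This proves the first assertion.

Let $k\ge7$, $\omega=(1-t)/(1+t)$ and $z=\xi(t)/t-\nu$. The second assertion is equivalent to $|z-2\omega|\le\alpha$, where $\alpha=4/(k-4)$. By the construction of the branches, $z$ has the sign of $\omega$ and $|z|\le2$. On either branch, regard $Z=|z|$ as a function of $U=|\omega|\in(0,1)$. Equation \eqref{ode} becomes
\[
\frac{dZ}{dU}=\frac{2(\nu+z)(1-2U/Z)}{1-U^2}.
\]
If $Z\le2U$ at some point, then $Z$ is nonincreasing from there on, and eventually $dZ/dU\le-c/(1-U)$. This contradicts $Z>0$, so $Z>2U$.

Put $\lambda=2+\alpha$. Near $U=1$ we have $Z<\lambda U$. At any point where $Z=\lambda U$ we have $dZ/dU>\lambda$, because $\alpha\le4/3$ and
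\[
2\alpha(\nu+\lambda\omega)-\lambda^2(1-\omega^2)=(\lambda\omega+\alpha)^2+2(2-\alpha^2)>0 .
\]
There can thus be no last such point, and $Z<\lambda U$ throughout. \qed

\subsection{Proof of Theorem \ref{th2} and Corollary \ref{c2}}

Write $Y=\OO(a_m)$ if $\|Y\|_{L^q}\le C_qa_m$ for every finite $q\ge1$. Let $\mathcal F$ be generated by the data of the areas $j\ne i$, and let sums run over these areas. For bounded measurable $f$, the map $a\mapsto Ef(S_j/a)$ is smooth. Its derivatives are bounded near $A$ uniformly in $j$, as is seen by differentiating the chi-square density. The proof uses no smoothness of the rules themselves.

{\it The function $\psi$.} We claim that
\begin{equation}\label{psi}
0\le\psi\le C/\varepsilon,\qquad b^2(1+2\gamma)\psi-2\K(\gamma^2b\psi)=r .
\end{equation}
Write $k=k_i$. Monotonicity of $b$ gives $r\ge0$, so $\psi\ge0$. As $s\to0$, we have $b\sim s/k$ and $s\kappa\to k/3$. On some fixed interval $(0,s_0]$, therefore, $\kappa\le k/(2s)$ and $r\le Cs^2/\varepsilon$. Inserting these bounds in the definition of $W$ gives $W\le Cs^2/\varepsilon$ there.

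Almost everywhere,
\[
(s^{\nu/2}W)'=s^{\nu/2}\kappa(r+W)=s^{\nu/2}\gamma^2b\psi .
\]
On $[s_0,\infty)$ this gives $W'\le\kappa(1/\varepsilon+W)$, and $\kappa$ is integrable there by \eqref{bounds}. Gronwall's inequality completes the bound on $\psi$. The last display also gives $W=2\K(\gamma^2b\psi)$, which proves \eqref{psi}.

{\it A form of the EBLUP.} Let $\zeta_j=y_j-x_j'\beta$ and
\begin{gather*}
\hat N=\sum\frac{x_jx_j'}{\hat A_i+\hat D_j},\qquad \hat Z=\sum\frac{x_j\zeta_j}{\hat A_i+\hat D_j},\\
\Delta=x_i'\hat N^{-1}\hat Z,\qquad T=\hat A_i+x_i'\hat N^{-1}x_i,\qquad B=\frac{\hat D_i}{T+\hat D_i}.
\end{gather*}
For fixed variances, the BLUP and its MSE are the posterior mean and variance of $\theta_i$ under a flat prior on $\beta$. Conditioning first on the other areas and then on $y_i$ gives the algebraic identities
\[
\hat\theta_i=(1-B)y_i+B(x_i'\beta+\Delta),\qquad \hat M_i^N=TB .
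\]
Part (i) follows, since $T\ge\hat A_i\ge1/m$ and $\hat D_i\ge S_i/k_i$. The variables $T$, $\hat D_i$ and $\Delta$ are independent of $(\theta_i,y_i)$. Hence the bias of $\hat M_i^N$ is $E\Phi(T,A+\Delta^2)$, where
\[
\Phi(T,\alpha)=TB-\alpha B^2-D_i(1-B)^2
\]
and $B$ is regarded as a function of $T$ with $\hat D_i$ fixed.

{\it The pilot.} The estimator $\bar A$ is unbiased, with variance
\[
v=\frac2{n^2}\sum\Big\{(A+D_j)^2+\frac{D_j^2}{k_j}\Big\}+O(m^{-2}).
\]
It is a quadratic form in Gaussian variables, so $\bar A-A=\OO(m^{-1/2})$. Truncation therefore occurs with probability smaller than any power of $1/m$. Using $ES_j^2=k_j(k_j+2)D_j^2$, we obtain
\begin{equation}\label{pilot}
\begin{gathered}
\tilde A-A=\OO(m^{-1/2}),\qquad E(\tilde A-A)=O(m^{-2}),\\
E(\tilde A-A)^2=v+O(m^{-2}),\qquad \tilde v=v+\OO(m^{-3/2}).
\end{gathered}
\end{equation}

{\it The estimated weights.} Put $\gamma_j(a)=1/\{1+t_{k_j}(S_j/a)\}$, which increases in $a$, and
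\[
N(a)=\frac1a\sum\gamma_j(a)x_jx_j',\qquad Z(a)=\frac1a\sum\gamma_j(a)x_j\zeta_j,\qquad H=EN(A).
\]
The eigenvalues of $H$ are of exact order $m$. Exactness means $(A+D_j)E\gamma_j(A)^2=AE\gamma_j(A)$, so $\mathrm{Var}\,Z(A)=H$. Consequently $\Lambda=x_i'H^{-1}Z(A)$ satisfies
\begin{equation}\label{lam}
\Lambda=\OO(m^{-1/2}),\qquad E\Lambda^2=h:=x_i'H^{-1}x_i .
\end{equation}

On $\mathcal I=[A-m^{-2/5},A+m^{-2/5}]$, we claim that
\begin{equation}\label{sup}
\sup_{\mathcal I}|N(a)-H|=\OO(m^{3/5}),\qquad \sup_{\mathcal I}|Z(a)-Z(A)|=\OO(m^{1/3}).
\end{equation}
By monotonicity and the smoothness noted above, $E|\gamma_j(a)-\gamma_j(a')|\le C|a-a'|$ on $\mathcal I$. The first bound follows by comparing $\gamma_j(a)$ with its values at the ends of $\mathcal I$.

For the second bound, take a grid in $\mathcal I$ with $O(m)$ points and mesh at most $1/m$. At each grid point, the moment inequality of Rosenthal (1970) gives $aZ(a)-AZ(A)=\OO(m^{3/10})$. Between adjacent points $a<a'$, the oscillation of this process is at most $C\sum|\zeta_j|\{\gamma_j(a')-\gamma_j(a)\}$, which is $\OO(1)$ by the same inequality. Taking a maximum over the grid costs a factor $O(m^{1/q})$ in $L^q$. Choosing $q\ge30$, and using $Z(A)=\OO(m^{1/2})$ to remove the factor $a$, proves \eqref{sup}.

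Let $\mathcal E\in\mathcal F$ be the event on which
\[
\tilde A\in\mathcal I,\qquad |N(\tilde A)-H|\le m^{2/3},\qquad \tilde v\le2v .
\]
By \eqref{pilot} and \eqref{sup}, its complement has probability smaller than any power of $1/m$. We always have $\hat M_i^N\le S_i$ and $|\Delta|\le C(1+m\max_jS_j)\max_j|\zeta_j|$. So the complement contributes $o(m^{-1})$ to the bias, and we work on $\mathcal E$ from now on.

Put $\delta=\hat A_i-\tilde A$. By \eqref{psi}, $0\le\delta\le Cm^{-3/4}$. Therefore $\hat N=N(\tilde A)+O(m^{1/4})$ and $\hat Z=Z(\tilde A)+\OO(m^{1/4})$. It follows that
\begin{equation}\label{app}
\Delta=\Lambda+\OO(m^{-2/3}),\quad \tau=\tilde A+h+O(m^{-4/3}),\quad T=\tau+\delta+O(m^{-4/3}).
\end{equation}

{\it Cancellation of the bias.} The function $\Phi$ is affine in $\alpha$, with bounded slope. For $T\ge A/2$, its first two derivatives in $T$ are bounded by $C(1+\alpha)$, uniformly in $\hat D_i$. Taylor's theorem and \eqref{app} give
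\begin{equation}\label{tay}
\Phi(T,A+\Delta^2)=\Phi(\tau,A+\Lambda^2)+\delta\,\partial_T\Phi(\tau,\tau)+\OO(m^{-7/6}).
\end{equation}
Given $\mathcal F$, the variable $s=S_i/\tau$ has distribution $d\chi^2_{k_i}$ with $d=D_i/\tau$. At $T=\tau$ we have $B=b(s)$. Put $J(a)=E\,b(S_i/a)^2$. Exactness of $t_{k_i}$ yields
\[
E[\Phi(\tau,A+\Lambda^2)\mid\mathcal F]=(\tau-A-\Lambda^2)J(\tau).
\]
Now $J(\tau)=J(A)+J'(A)(\tilde A-A)+\OO(m^{-1})$. By \eqref{pilot}, \eqref{lam} and \eqref{app}, the first term of \eqref{tay} therefore has expectation $J'(A)v+o(m^{-1})$.

For the second term, $\partial_T\Phi(\tau,\tau)=b^2(1+2\gamma)-2d\gamma^2b$. Equations \eqref{id} and \eqref{psi} give
\begin{align*}
E[\delta\,\partial_T\Phi(\tau,\tau)\mid\mathcal F]&=\frac{\tilde v}\tau E[r(s)\mid\mathcal F]
=\frac{\tilde v}{\tau}\,\frac{J(e^{-\varepsilon}\tau)-J(\tau)}\varepsilon\\
&=-\tilde vJ'(\tau)+O(\varepsilon/m).
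\end{align*}
Its expectation is $-J'(A)v+o(m^{-1})$. The two contributions cancel, which proves (ii). Part (iii) follows from (ii) and
\[
E\hat M_i^N=E[\tau b(S_i/\tau)]+o(1)=A\,Eb(S_i/A)+o(1).
\]

Finally, including area $i$ changes $\hat N$ and $\hat Z$ by $O_p(1)$. Hence
\[
(X'\hat V^{-1}X)^{1/2}(\hat\beta-\beta)=H^{-1/2}Z(A)+o_p(1).
\]
Since $\mathrm{Var}\,Z(A)=H$, Lyapunov's central limit theorem proves Corollary \ref{c2}. \qed

\subsection{Proof of Theorem \ref{th3}}

Let $\bar\gamma_m(s)=E[\Gamma_m\mid S_i=As]$. This function does not depend on $D_i$. As in \eqref{bias}, and then by Jensen's inequality, the bias is
\[
A\,E[\Gamma_m-(1+d)\Gamma_m^2]+o(1)\le A\,E[\bar\gamma_m-(1+d)\bar\gamma_m^2]+o(1),
\]
where $d=D_i/A$. Every subsequence has a further subsequence along which $\bar\gamma_m$ converges weak-$*$ in $L^\infty(0,\infty)$ to some $\bar\gamma$ with values in $[0,1]$. For each $d$, we then have $E\bar\gamma_m\to E\bar\gamma$ and $\liminf E\bar\gamma_m^2\ge E\bar\gamma^2$.

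The hypothesis therefore gives $E\bar\gamma\ge(1+d)E\bar\gamma^2$ for all $d$. By the proof of Theorem \ref{th1} (i), $\bar\gamma=0$ almost everywhere. Hence $E\Gamma_m\to0$. \qed

\end{document}
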